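\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\dist}{dist}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{On Real-Time Computability by Smooth Recurrent Neural Networks with Finite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work examines which languages a recurrent neural network (RNN) can recognize when its activations are smooth, its weights are finite, and it makes exactly one update per input symbol. We prove that every language recognized by a ReLU RNN with rational weights is also recognized by a one-layer tanh RNN, by a GRU and by an LSTM, all with rational weights. The tanh can be replaced by any function that is smooth and non-polynomial on some interval. These networks therefore simulate multitape Turing machines in real time, and they recognize every Dyck language at unbounded depth. This settles a problem of Korsky and Berwick, whose GRU construction needs infinite weights. Arithmetic is exact, and a string is accepted according to the sign of a linear output, whose magnitude tends to zero with the length of the string. Two limits complete the result. Some deterministic context-free language is recognized in real time by no tanh RNN, GRU or LSTM. Moreover, none of these networks has a continuum of fixed points, and none can represent a stack by a state that depends only on its content.
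\end{abstract}

\section*{Introduction}

Recurrent neural networks are often said to simulate Turing machines in real time. The theorem behind this statement, due to Siegelmann and Sontag \cite{SS95}, concerns a piecewise-linear activation. Its proof stores a stack in the digits of a number, shifts the digits with the linear part of the activation, and reads them with the flat parts. The classical recurrent cells, namely the Elman cell, the LSTM and the GRU, are built from the logistic sigmoid and the hyperbolic tangent. These functions are nowhere linear and nowhere flat. Every operation on the stack then makes an error, and every pop magnifies the earlier errors.

Much less is known about such cells, even in exact arithmetic. Kilian and Siegelmann \cite{KS96} proved that sigmoid networks are universal, but their simulation has an exponential slowdown (see \cite{SO03}). It does not apply to a network that must answer as soon as its input ends. In that setting, Korsky and Berwick \cite{KB19} obtained the pushdown behaviour of Dyck languages from a GRU by allowing some weights to be infinite. They asked whether finite weights suffice, and whether the construction extends to Turing machines.

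We answer both questions positively, through a general statement: \emph{every language recognized by a piecewise-linear recurrent network with rational weights is recognized, with no slowdown, by a smooth network with rational weights} (Theorem~\ref{thm:main}). The simulated state is stored in the \emph{exponents} of some very small numbers. A smooth cell can add and multiply small numbers with a bounded relative error, and on exponents these operations become a maximum and a sum with a bounded additive error. We then make the exponents grow, so that new errors become negligible, and we remove the old errors by replaying the input in the background.

The paper is organized in three parts. Section~1 defines the machines. Section~2 reviews the earlier constructions, proves the simulation theorem, and derives its consequences for pushdown automata and Turing machines. Section~3 proves two limits that hold for arbitrary real weights.

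\section{General Definitions and Notations}

The letter $\Sigma$ denotes a finite alphabet. A string $w\in\Sigma^*$ has length $|w|$ and symbols $w_1,w_2,\dots$. For a language $L$, we put $\chi_L(w)=1$ if $w\in L$ and $\chi_L(w)=-1$ otherwise. The norm $\|\cdot\|$ is the maximum norm, $y[i]$ is the $i$-th coordinate of $y$, and $\odot$ is the coordinatewise product. We write $\sig(x)=1/(1+e^{-x})$. Logarithms are natural.

\subsection{Definition of a real-time recognizer}

\begin{definition}
A \emph{recognizer} consists of an initial state $y_0\in\mathbb R^d$, a map $F_a:\mathbb R^d\to\mathbb R^d$ for each $a\in\Sigma$, and an affine output function $g$. Its run on $w$ is given by $y_t=F_{w_t}(y_{t-1})$. It recognizes the language $\{w: g(y_{|w|})>0\}$.
\end{definition}

This is a dynamical recognizer in the sense of \cite{Moo98}. It has no end marker and takes no additional steps. One recognizer must be correct on strings of all lengths.

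\subsection{Piecewise-linear recognizers}

\begin{definition}
A function is \emph{PL} if it is the difference of two maxima of finitely many affine functions with rational coefficients. A map is PL if its coordinates are. A \emph{PL recognizer} is a recognizer with PL transition maps, a rational initial state and a rational output function.
\end{definition}

A sum of maxima of affine functions is again such a maximum, and
\[
\max(f_1-f_2,\;f_3-f_4)=\max(f_1+f_4,\;f_3+f_2)-(f_2+f_4).
\]
Hence PL functions are closed under rational linear combinations, maximum, minimum and composition. PL recognizers thus include all RNNs with rational weights and ReLU or saturated-linear activations, with any number of layers in the cell.

\subsection{Smooth Recurrent Neural Networks}

Each $W$ below is a weight matrix, and each $u_a$ is a vector that depends on the symbol $a$ being read and includes the bias. The output is an affine function of the hidden vector $h$.

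\medskip\noindent$\bullet$ \textbf{First-order cells \cite{Elm90}.} The update is $h'=\phi(Wh+u_a)$. We call $\phi:\mathbb R\to\mathbb R$ \emph{admissible} if there is an open interval on which it is $C^\infty$ and is not a polynomial. Examples are tanh, $\sig$, softplus, ELU, GELU and SiLU.

\medskip\noindent$\bullet$ \textbf{GRU cells \cite{Cho14}.} With gates $z=\sig(W^zh+u^z_a)$ and $r=\sig(W^rh+u^r_a)$, the update is
\[
h'=z\odot h+(1-z)\odot\tanh\bigl(W(r\odot h)+u_a\bigr).
\]

\noindent$\bullet$ \textbf{LSTM cells \cite{HS97}.} The state is a pair $(c,h)$. With three gates $i,f,o$ of the same form as above, the update is
\[
c'=f\odot c+i\odot\tanh(Wh+u_a),\qquad h'=o\odot\tanh(c').
\]

A network is \emph{rational} if its weights, its initial state and the coefficients of its output function are rational numbers.

\section{Real-time simulation of piecewise-linear recognizers by smooth RNNs}

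\subsection{Brief overview of earlier constructions}

Results on smooth cells in real time usually modify the cell. One line of work restricts the precision or saturates the activations. Under these assumptions, tanh RNNs and GRUs are finite-state, while LSTMs can count \cite{WGY18,Mer19}. Saturation also yields efficient networks for Dyck languages of bounded depth \cite{Hew20}.

The closest work is that of Korsky and Berwick \cite{KB19}. They treat the intersections of a Dyck language with a regular language, from which all context-free languages are obtained by homomorphism. Their GRU keeps its values rapidly decreasing, so that tanh is almost linear on them. Testing such a value then needs an infinite weight, since its product with any finite weight vanishes. They also use a nonlinear output function. Section~3 of their paper raises the following problem.

\medskip\noindent\textbf{Problem.} Pushdown memory with finite weights\\
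\emph{Can a GRU with finite weights recognize every intersection of a Dyck language with a regular language? Can the result be extended to Turing machines?}

\medskip
We keep the idea of decreasing values, but we never amplify them in order to test them. Our construction uses three classical tools: the rebuilding of a data structure in the background \cite{HM81,Ove83}, the extraction of Taylor coefficients of an activation by finite differences \cite{LLPS93,RT18}, and the logarithmic correspondence between positive polynomials and piecewise-linear functions, known as Maslov dequantization \cite{Vir01}. The description of ReLU networks in these terms is due to \cite{ZNL18}.

\subsection{Stacks and a normal form for PL recognizers}

We use a variant of the stack encoding of \cite{SS95}. For an alphabet $\{1,\dots,k\}$, put $B=2k+1$ and
\[
\enc{u}=\sum_{j=1}^{|u|}2u_jB^{-j}\in[0,1).
\]
Then $\enc{ju}=(\enc{u}+2j)/B$. For $0\le j\le k$, define
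\[
I_j=\Bigl[\frac{2j-1/4}{B},\;\frac{2j+5/4}{B}\Bigr],\qquad \tp(x)=j\ \text{ if }x\in I_j .
\]
If $|x-\enc u|\le 1/(4B)$, then $\tp(x)$ is the first symbol of $u$, or $0$ when $u$ is empty.

\begin{lemma}\label{lem:branch}
Let $F_0,\dots,F_k:\mathbb R^d\to\mathbb R^d$ be PL maps and let $i\le d$. Some PL map equals $F_{\tp(y[i])}(y)$ at every $y\in[-2,2]^d$ for which $\tp(y[i])$ is defined.
\end{lemma}

\begin{proof}
Take coordinatewise $\min_j\bigl(F_j(y)+M\dist(y[i],I_j)\bigr)$. Distinct intervals are at distance at least $1/(2B)$, and the $F_j$ are bounded on the cube. A large enough integer $M$ therefore works.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $L$ be recognized by a PL recognizer. There are PL maps $G_a$, a rational vector $v_0$ with $\|v_0\|\le1$, and an integer $\Lambda\ge2$ such that:
\begin{itemize}
\item each $G_a$ is $1$-Lipschitz and fixes the origin;
\item the run $v_t=G_{w_t}(v_{t-1})$ on any string $w$ of length $n$ satisfies $\chi_L(w)\,v_n[1]\ge\Lambda^{-n-1}$.
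\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be a common denominator of the initial state, the output function and the affine functions that define the transitions. The state $y_t$ lies in $q^{-t-1}\mathbb Z^d$, so $g(y_t)\in q^{-t-2}\mathbb Z$. Add a coordinate holding $m_t=q^{-t-2}/2$, and a first coordinate holding $g(y_t)-m_t$. Both have PL updates. The first coordinate has absolute value at least $m_t$, and it is positive exactly when $g(y_t)>0$.

Next add a coordinate with initial value $1$, which the transitions leave unchanged, and multiply every constant term by it. The run is unaffected, and the transitions are now positively homogeneous. Divide them by an integer $\lambda\ge1$ that bounds their Lipschitz constants, and divide the initial state by an integer $\mu\ge1$ that bounds its norm. By homogeneity, the state at time $t$ is divided by $\mu\lambda^t$. We may take $\Lambda=2q^2\lambda\mu$.
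\end{proof}

\subsection{Tolerating a fading noise}

\begin{definition}\label{def:noise}
Let $\Phi_a$ be PL maps and $y^\circ$ a rational vector. Let $\delta\in(0,1)$, and let $R\ge2$ be an integer. A \emph{perturbed run} on a string $w$ of length $n$ is a sequence $y_0,\dots,y_n$ with
\[
\|y_0-y^\circ\|\le\delta,\qquad \|y_t-\Phi_{w_t}(y_{t-1})\|\le\delta R^{-t}\quad(1\le t\le n).
\]
The system \emph{recognizes $L$ under fading noise} if every perturbed run on every string satisfies
\[
\|y_n\|\le2\qquad\text{and}\qquad\chi_L(w)\,y_n[1]\ge\delta R^{-n}.
\]
\end{definition}

The maps $G_a$ need not have this property, however large $R$ is. An error made at the first step may persist, and it eventually exceeds $\Lambda^{-n-1}$. However, a copy of the computation that is \emph{started} at time $T$ only meets noise of order $R^{-T}$. We therefore start a new copy at regular stages and let it catch up with the input.

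\medskip\noindent$\bullet$ \textbf{Construction of the replay machine.} Identify $\Sigma$ with $\{1,\dots,k\}$. The variables are:
\begin{itemize}
\item the active copy $X$, whose first coordinate is the output, and the background copy $Y$;
\item a stack $H$ holding the input read so far, and a working copy $S$ of this stack;
\item a queue $u$, represented by $Q=\enc u$ and $p=B^{-|u|}$.
\end{itemize}
Initially $X=Y=v_0$, $H=S=Q=0$ and $p=1$. On the symbol $a$, the machine executes the following instructions in order.
\begin{enumerate}
\item \emph{Read.} $X\leftarrow G_a(X)$;\quad $H\leftarrow(H+2a)/B$;\quad $p\leftarrow p/B$;\quad $Q\leftarrow Q+2ap$.
\item \emph{Load or replay.} If $j=\tp(S)\ne0$, move this symbol to the front of the queue:
\[
S\leftarrow BS-2j;\qquad Q\leftarrow(Q+2j)/B;\qquad p\leftarrow p/B.
\]
Otherwise, do the following twice: if $j=\tp(Q)\neq0$, then
\[
Q\leftarrow BQ-2j;\qquad p\leftarrow Bp;\qquad Y\leftarrow G_j(Y).
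\]
\item \emph{Restart.} If $\tp(Q)=0$, then
\[
X\leftarrow Y;\qquad Y\leftarrow v_0;\qquad S\leftarrow H;\qquad Q\leftarrow0;\qquad p\leftarrow1.
\]
\end{enumerate}
By Lemma~\ref{lem:branch}, there is a PL map $\Phi_a$ that agrees with this program whenever all executed tests are defined and all variables stay in $[-2,2]$.

\begin{proposition}\label{prop:noise}
Every language recognized by a PL recognizer is recognized under fading noise, for some $\delta$ and $R$.
\end{proposition}

\begin{proof}
We use the replay machine for the maps of Lemma~\ref{lem:normal}, with
\[
R=\max(8B^6,\Lambda^{16}),\qquad \delta=\min\Bigl(\frac1{8B^3},\frac1{4\Lambda^4}\Bigr).
\]

\emph{The exact run.} At time $1$, the symbol $w_1$ enters the queue and is replayed, and a restart occurs. Suppose that a restart occurs at time $T$, so that $S=\enc{w_T\cdots w_1}$. During steps $T+1,\dots,2T$, the symbols $w_T,\dots,w_1$ are put at the front of the queue and the new symbols are put at its back. At time $2T$, the stack $S$ is empty and the queue is $w_1\cdots w_{2T}$. Each later step appends one symbol and replays two. The queue first becomes empty at time $4T$, and at that moment $Y=v_{4T}$.

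Restarts thus occur at times $1,4,16,\dots$, and $X=v_t$ at every time $t$. All variables stay in $[-1,1]$.

\emph{A perturbed run.} Call \emph{error} the distance between a variable and its value in the exact run. We bound the errors at any point before which the two runs have taken the same branches.
\begin{itemize}
\item The error in $H$ is divided by $B$ at each step. At time $t$ it is at most
\[
\sum_{s=0}^t\delta R^{-s}B^{s-t}\le2\delta B^{-t}.
\]
\item After a restart at time $T$, the same sum bounds the error in $S$ by $2\delta B^{-T}$. Before the next restart, $S$ is multiplied by $B$ only $T$ times. Its error therefore stays below
\[
B^T\Bigl(2\delta B^{-T}+\sum_{s>T}\delta R^{-s}\Bigr)\le3\delta.
\]
\item A step, or any initial part of a step, multiplies the larger of the errors in $Q$ and $p$ by at most $2B^2$. A restart erases both errors. Between the restarts at $T$ and $4T$, they stay below
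\[
(2B^2)^{3T}\sum_{s\ge T}\delta R^{-s}\le 2\delta.
\]
\item During the very first step, the errors in $S$, $Q$ and $p$ are at most $2B^2\delta$.
\item The $G_a$ are $1$-Lipschitz, so the errors in $X$ and $Y$ are at most $\sum_{s\ge0}\delta R^{-s}\le2\delta$.
\end{itemize}
All errors are thus at most $1/(4B)$. The variables stay in $[-2,2]$, and the next test is defined and has the same result as in the exact run. By induction, the two runs always take the same branches.

It remains to sharpen the bound for $X$. For $n\ge4$, let $T$ be the power of $4$ with $4T\le n<16T$. The value of $X$ at time $n$ comes from the copy $Y$ that was reset at time $T$. Its error is at most
\[
\sum_{s\ge T}\delta R^{-s}\le2\delta R^{-T}\le2\delta\Lambda^{-n}.
\]
For $n<4$, the error is at most $2\delta$. In both cases it is at most $2\delta\Lambda^{3-n}\le\Lambda^{-n-1}/2$. Lemma~\ref{lem:normal} now gives $\chi_L(w)X[1]\ge\Lambda^{-n-1}/2\ge\delta R^{-n}$.
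\end{proof}

\subsection{Evaluating polynomials in one recurrent step}

\begin{lemma}\label{lem:taylor}
Let $P$ be a homogeneous polynomial of degree $D\ge1$ with rational coefficients, and let $N>D$. There are finitely many rationals $\beta_j$ and rational linear forms $\ell_j$ such that, for every function $\psi$ that is $C^\infty$ near $0$,
\[
\sum_j\beta_j\,\psi(\ell_j(x))=\frac{\psi^{(D)}(0)}{D!}\,P(x)+O(\|x\|^N)\qquad(x\to0).
\]
\end{lemma}

\begin{proof}
By the polarization identity
\[
t_1\cdots t_D=\frac1{2^DD!}\sum_{\epsilon\in\{\pm1\}^D}\epsilon_1\cdots\epsilon_D\,(\epsilon_1t_1+\dots+\epsilon_Dt_D)^D,
\]
$P$ is a rational combination of $D$-th powers of rational linear forms. It suffices to treat $P=\ell^D$. A Vandermonde system gives rationals $\beta_1,\dots,\beta_N$ such that $\sum_j\beta_jj^\nu$ equals $1$ for $\nu=D$ and equals $0$ for all other $0\le\nu<N$. Take $\ell_j=j\ell$ and apply Taylor's formula.
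\end{proof}

The cancellations do not depend on $\psi$. This is why rational weights will suffice even when the Taylor coefficients of the activation are irrational.

\begin{proposition}\label{prop:cell}
Let $P_{a,i}$, for $a\in\Sigma$ and $0\le i\le m$, be nonzero homogeneous polynomials in $x_0,\dots,x_m$, with rational coefficients and a common degree $D\ge1$. Let $N>D$. Choose a cell type among first-order cells with an admissible activation, GRU cells and LSTM cells.

There are a cell of this type with rational weights, a rational matrix $C$ of full row rank $m+1$, and a constant $c_1\ge1$ with the following property. In any step $h\mapsto h'$ on a symbol $a$ such that $x=Ch$ satisfies $\|x\|\le1/c_1$, the vector $x'=Ch'$ satisfies
\begin{equation}\label{eq:cell}
|x'_i-\theta P_{a,i}(x)|\le c_1\|x\|^N\qquad(0\le i\le m)
\end{equation}
for some $\theta\in[0.9,1.1]$. The initial hidden vector is arbitrary. For the LSTM, the initial memory vector is a prescribed rational vector.
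\end{proposition}

\begin{proof}
\emph{First-order cells.} On the interval given by admissibility, $\phi^{(D)}$ is continuous and not constant. Choose rationals $b,b'$ in this interval with $\phi^{(D)}(b)\ne\phi^{(D)}(b')$. Put
\[
\psi(t)=\phi(b'+t)-\phi(b+t),\qquad\gamma=\psi^{(D)}(0)/D!\ne0.
\]
Let $\rho$ be a nonzero rational, fixed below.

Apply Lemma~\ref{lem:taylor} to each $P_{a,i}$. For each resulting pair $(\beta_j,\ell_j)$, create two neurons. The pre-activation of the second is always $\ell_j(x)+b$. The pre-activation of the first is $\ell_j(x)+b'$ when the current symbol is $a$, and $\ell_j(x)+b$ otherwise. Give these neurons the coefficients $\rho\beta_j$ and $-\rho\beta_j$ in row $i$ of $C$, and zero in the other rows. Substituting $x=Ch$ in the pre-activations defines a rational matrix $W$ and rational vectors $u_a$. The rows of $C$ are nonzero and have disjoint supports, so $C$ has full row rank.

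When $a$ is read, the pairs that belong to other symbols cancel exactly. The remaining pairs give
\[
x'_i=\rho\sum_j\beta_j\psi(\ell_j(x))=\rho\gamma P_{a,i}(x)+O(\|x\|^N).
\]
Choose $\rho$ such that $\rho\gamma\in[0.9,1.1]$.

\emph{GRU cells.} Set all gate parameters to zero, so that $z=r=1/2$. After doubling $W$, the update is $h'=\frac12h+\frac12\tanh(Wh+u_a)$. Use the neurons above with $\phi=\tanh$. Since $\tanh'(0)=1$, Lemma~\ref{lem:taylor} applied to the polynomial $-x_i$ gives further neurons, with zero bias, of which a rational combination is $-x_i+O(\|x\|^N)$. Add this combination to row $i$ of $C$. Then
\[
x'_i=\tfrac12x_i+\tfrac12\bigl(\rho\gamma P_{a,i}(x)-x_i+O(\|x\|^N)\bigr)
=\tfrac12\rho\gamma P_{a,i}(x)+O(\|x\|^N).
\]
Choose $\rho$ such that $\rho\gamma/2\in[0.9,1.1]$.

\emph{LSTM cells.} Use the first-order construction with $\phi=\sig$ as the output gate. Set the parameters of the other two gates to zero, and take $W=0$ and $u_a=(1,\dots,1)$ in the memory update. Give all memory cells the same rational initial value $\eta$. They then share one value at all times, which lies between $\eta$ and $\tanh1$. Writing $\kappa$ for the hyperbolic tangent of the updated value, we have $h'=\kappa\, o$ and
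\[
x'_i=\kappa\rho\gamma P_{a,i}(x)+O(\|x\|^N).
\]
Choose $\eta$ close to $\tanh1$ and $\rho$ close to $1/(\gamma\tanh(\tanh1))$. Then $\kappa\rho\gamma$ always lies in $[0.9,1.1]$.
\end{proof}

\subsection{Computing in the exponents}

\begin{theorem}\label{thm:main}
Let $L$ be recognized by a PL recognizer. Then $L$ is recognized by each of the following one-layer networks:
\begin{itemize}
\item a rational first-order RNN with any prescribed admissible activation;
\item a rational GRU;
\item a rational LSTM.
\end{itemize}
The output is $x_1-x_0$, where $x_0$ and $x_1$ are linear forms in the hidden vector. Both forms are positive after every string. The ratio $x_1/x_0$ is at least $4$ after strings in $L$, and at most $1/4$ after all other strings.
\end{theorem}

\begin{proof}
Take $\Phi_a:\mathbb R^d\to\mathbb R^d$, $y^\circ$, $\delta$ and $R$ from Proposition~\ref{prop:noise}.

\medskip\noindent$\bullet$ \textbf{Construction of the polynomials.} Let $\Phi_{a,1},\dots,\Phi_{a,d}$ be the coordinates of $\Phi_a$, and put $\Phi_{a,d+1}=1$. For a fixed $a$, each of these functions is a difference of two maxima. We may assume that the subtracted maximum is the same for all of them, by using the sum of the subtracted maxima.

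Let $K\ge R+1$ be a multiple of all denominators. Multiply each affine function by $K$, and multiply its constant term by a new variable $U$. We obtain finite nonempty sets $A_{a,0},\dots,A_{a,d+1}\subset\mathbb Z^{d+1}$ such that, for every $\zeta=(z,U)\in\mathbb R^d\times(0,\infty)$,
\begin{equation}\label{eq:trop}
KU\,\Phi_{a,i}(z/U)=\max_{\alpha\in A_{a,i}}\alpha\cdot\zeta-\max_{\alpha\in A_{a,0}}\alpha\cdot\zeta\qquad(1\le i\le d+1).
\end{equation}
Translating all sets by one vector preserves \eqref{eq:trop}, so we may assume that they lie in $\mathbb N^{d+1}$. Let $M$ bound their cardinalities, and let the integer $r\ge1$ bound $|\alpha|=\sum_j\alpha_j$ on all of them. Put
\[
c_0=\log(4M),\qquad D=3r+3,\qquad N=2D+r+2,
\]
and define
\[
P_{a,i}(x)=\sum_{\alpha\in A_{a,i}}x_0^{D-|\alpha|}\,x_1^{\alpha_1}\cdots x_{d+1}^{\alpha_{d+1}}\qquad(0\le i\le d+1).
\]

\noindent$\bullet$ \textbf{Construction of the network.} Apply Proposition~\ref{prop:cell} to these polynomials, obtaining a cell, a matrix $C$ and a constant $c_1$. We decode a vector $x$ with positive coordinates by
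\[
s=-\log x_0,\qquad \zeta=(z,U)=\Bigl(\log\frac{x_i}{x_0}\Bigr)_{1\le i\le d+1},\qquad y=\frac zU .
\]
In these variables,
\begin{equation}\label{eq:lse}
P_{a,i}(x)=e^{-Ds}\sum_{\alpha\in A_{a,i}}e^{\alpha\cdot\zeta}.
\end{equation}
Put $U_*=3c_0/\delta$. Choose $s_*\ge c_0$ such that $e^{-s_*/2}\le1/c_1$ and $c_1e^{-s_*}\le0.4$. The conditions
\[
U>U_*,\qquad\|y-y^\circ\|<\delta,\qquad s>\max(s_*,2\|\zeta\|)
\]
define a nonempty open set of positive vectors $x$, since $s$ and $\zeta$ can be chosen independently. Choose a rational point in this set, and a rational initial hidden vector that $C$ maps to it.

\medskip\noindent$\bullet$ \textbf{The invariant.} Fix a string $w$. We show by induction that, at every time $t$, the vector $x=Ch_t$ is positive and satisfies:
\begin{enumerate}
\item[(I)] $s\ge s_*$ and $\|\zeta\|\le s/2$;
\item[(II)] $U\ge U_*R^t$, and the vectors $y$ decoded at times $0,\dots,t$ form a perturbed run on $w_1\cdots w_t$.
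\end{enumerate}
This holds at $t=0$. Assume it at time $t$, let $a$ be the next symbol, and use primes for the values at time $t+1$.

By (I), $\|x\|\le e^{-s/2}\le1/c_1$, so \eqref{eq:cell} applies. By \eqref{eq:lse}, $P_{a,i}(x)\ge e^{-(D+r/2)s}$. The choice of $N$ gives
\[
c_1\|x\|^N\le c_1e^{-(D+r/2+1)s}\le0.4\,P_{a,i}(x).
\]
Consequently,
\begin{equation}\label{eq:factor}
\tfrac12P_{a,i}(x)\le x'_i\le2P_{a,i}(x),
\end{equation}
and $x'$ is positive. A sum of at most $M$ positive terms lies between its largest term and $M$ times that term. Combining \eqref{eq:trop}, \eqref{eq:lse} and \eqref{eq:factor}, we obtain
\begin{equation}\label{eq:step}
z'=KU\,\Phi_a(y)+\xi,\qquad U'=KU+\xi_0,\qquad\|\xi\|\le c_0,\quad|\xi_0|\le c_0 .
\end{equation}

To prove (I), note that \eqref{eq:trop} and \eqref{eq:step} give
\[
\|\zeta'\|\le2r\|\zeta\|+c_0\le(r+1)s,
\]
while \eqref{eq:lse} and \eqref{eq:factor} give
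\[
s'\ge Ds-r\|\zeta\|-c_0\ge(D-r/2-1)s\ge2(r+1)s.
\]

To prove (II), note first that $U\ge c_0$. Hence $U'\ge(K-1)U\ge U_*R^{t+1}$. Appending $\Phi_a(y)$ to the decoded sequence gives a perturbed run, so $\|\Phi_a(y)\|\le2$. By \eqref{eq:step},
\[
\|y'-\Phi_a(y)\|=\frac{\|\xi-\xi_0\Phi_a(y)\|}{U'}\le\frac{3c_0}{U_*R^{t+1}}=\delta R^{-t-1}.
\]
This completes the induction.

\medskip\noindent$\bullet$ \textbf{The output.} At time $n=|w|$, property (II) and Definition~\ref{def:noise} give
\[
\chi_L(w)\log\frac{x_1}{x_0}=U\,\chi_L(w)\,y[1]\ge U_*R^n\cdot\delta R^{-n}=3c_0\ge\log4 .
\]
The linear output $x_1-x_0$ is therefore positive exactly on $L$.
\end{proof}

\noindent\textbf{Note on precision.} \emph{The same estimates give $s'\le(D+r/2+1)s$. After $n$ symbols, the magnitude of the output is thus $\exp(-2^{\Theta(n)})$. The normalized output $(x_1-x_0)/(x_1+x_0)$ has the uniform margin $3/5$, but the linear output has no uniform margin. The theorem concerns exact arithmetic, as does the problem of \cite{KB19}, and it is consistent with the finite-precision results of \cite{WGY18}. We make no claim that the number of neurons is polynomial in the size of the PL recognizer.}

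\subsection{Pushdown automata and Turing machines}

A deterministic multitape Turing machine is \emph{real-time} if it receives its input one symbol at a time, makes a bounded number of moves for each symbol, and accepts according to its current control state.

\begin{corollary}\label{cor:rt}
Every language recognized by a real-time multitape Turing machine is recognized by each type of network in Theorem~\ref{thm:main}. In particular, this holds for every intersection of a Dyck language with a regular language.
\end{corollary}

\begin{proof}
As in \cite{SS95}, represent each tape by two stacks, and each stack $u$ by $\enc u$. Represent the control state by a string of length one, and add an output coordinate equal to $\pm1$. Once the top symbols are known, a move is a rational affine map. Lemma~\ref{lem:branch} therefore gives a PL recognizer, to which Theorem~\ref{thm:main} applies.

For a Dyck language, a real-time machine pushes opening brackets and matches them with closing brackets. It marks the bottom symbol in order to detect an empty stack. A finite automaton can run alongside it in the control state.
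\end{proof}

\begin{corollary}\label{cor:tm}
Let $\mathcal M$ be any deterministic multitape Turing machine, and let $\square$ be a new symbol. For each type of network in Theorem~\ref{thm:main}, some rational network of that type accepts $w\,\square^{\,|w|+j}$ if and only if $\mathcal M$ accepts $w$ within $j$ steps.
\end{corollary}

\begin{proof}
A real-time machine copies $w$ onto a tape and rewinds that tape during the first $|w|$ occurrences of $\square$. It then makes one move of $\mathcal M$ for each further occurrence, and it remains in an accepting state once $\mathcal M$ has accepted. Apply Corollary~\ref{cor:rt}.
\end{proof}

\subsection{Conclusion}

Corollary~\ref{cor:rt} answers the first question of \cite{KB19}, and it also removes the nonlinear output function. Corollary~\ref{cor:tm} answers the second, with one network update for each step of the Turing machine.

\section{Limits of real-time recognition by smooth RNNs}

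In this section, a \emph{standard network} is a first-order RNN with activation tanh or $\sig$, a GRU, or an LSTM. Its weights and initial state may be arbitrary real numbers.

\subsection{Pushdown automata that do not work in real time}

One could read the problem of \cite{KB19} more literally, as asking for every context-free language without a homomorphism and without additional steps. That version has a negative answer. We follow the VC-dimension method of Moore \cite{Moo98}, with a language in the style of Rosenberg's examples \cite{Ros67}. We need the following form of the Karpinski--Macintyre bound.

\begin{lemma}[{\cite[Theorem 8.14]{AB99}}]\label{lem:vc}
Suppose that a family of classifiers has $d$ real parameters. Suppose also that one algorithm evaluates them, given the parameters and the input, with at most $t$ arithmetic operations, exponentials and comparisons. Then its VC-dimension is $O(d^2t^2)$.
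\end{lemma}

\begin{theorem}\label{thm:dcfl}
Some deterministic context-free language is recognized by no standard network.
\end{theorem}

\begin{proof}
Consider the following deterministic pushdown automaton. It first pushes a string over $\{0,1,\#,\$\}$, and then reads a string in $a^*b^*c^*e^+$. On $a$, it pops up to and including the next $\$$. On $b$, it pops up to and including the next $\#$. On $c$, it pops one symbol. It accepts if all these operations succeed and the top symbol is $1$ when the first $e$ is read.

Write an $n\times n\times n$ array of bits as a string, ending each row with $\#$ and each plane with $\$$. Let $u$ be the reversal of this string. For $0\le i,j,l<n$, the automaton accepts
\[
u\,a^ib^jc^le^{3n-i-j-l}
\]
exactly when the entry $(i,j,l)$ of the array is $1$.

Suppose that a standard network recognizes this language. As the array varies, the states reached after $u$ shatter these $n^3$ suffixes of length $3n$. The state and the weights form a fixed number of real parameters, and processing a suffix takes $O(n)$ operations. Lemma~\ref{lem:vc} gives $n^3=O(n^2)$, which fails for large $n$.
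\end{proof}

\subsection{Exact representations of a stack}

In the piecewise-linear simulation, the state of the network is a function of the simulated configuration. In ours, it also depends on the elapsed time and on the accumulated errors. We show that a standard network cannot have the former property. The tool is the following theorem of Ax.

\begin{lemma}[\cite{Ax71}]\label{lem:ax}
Let $y_1,\dots,y_r$, with $r\ge1$, be germs of analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
\end{lemma}

\begin{theorem}\label{thm:finite}
For every standard network and every nonempty string $u$, only finitely many states are left unchanged by reading $u$.
\end{theorem}

\begin{proof}
Let $Z$ be the set of these states. It is a closed real analytic set, and we check that it is bounded. For a first-order cell, this follows from the range of the activation. For a GRU, each coordinate of a fixed state is a convex combination of values of tanh. For an LSTM, the hidden vector stays in the unit cube along the cycle. The forget gates are then at most some constant $f_*<1$, and the memory satisfies $\|c\|\le|u|/(1-f_*)$.

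If $Z$ is infinite, it has a non-isolated point. By the curve selection lemma \cite{Loj65}, a real analytic set with a non-isolated point contains a nonconstant analytic arc. Along such an arc, let $y_1,\dots,y_m$ be all the arguments given to tanh or $\sig$ while $u$ is read. Put $E=\mathbb C(e^{y_1},\dots,e^{y_m})$. All values of the activations lie in $E$.

We claim that all state coordinates along the cycle lie in $E$. For a first-order cell, and for the hidden vector of an LSTM, they are values of activations or products of such values. This includes the starting state, which equals the final state. A coordinate $v$ of the starting GRU state or LSTM memory satisfies $v=\pi v+\beta$, where $\pi,\beta\in E$ and $\pi$ is a product of gates. Since $0<\pi<1$, we get $v=\beta/(1-\pi)\in E$. The update equations then give the claim at the intermediate times.

Each $y_j$ is a polynomial in state coordinates and gates, so $y_j\in E$. Let $r$ be the dimension of the span of the $y_j$ over $\mathbb Q$ modulo constants, and reorder them so that $y_1,\dots,y_r$ is a basis. If $r=0$, then $E=\mathbb C$ and the arc is constant. Hence $r\ge1$. Every $e^{y_j}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$, so $E$ has transcendence degree at most $r$. But $E$ contains $y_1,\dots,y_r$ and their exponentials, which contradicts Lemma~\ref{lem:ax}.
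\end{proof}

\begin{corollary}
Suppose that a standard network recognizes the Dyck language with opening bracket $a$ and closing bracket $b$. For all but finitely many $j$, its states after $a^j$ and after $a^j\,ab$ are different.
\end{corollary}

\begin{proof}
The states after the strings $a^j$ are pairwise distinct, because $a^ib^j$ is accepted only when $i=j$. Apply Theorem~\ref{thm:finite} with $u=ab$.
\end{proof}

\subsection{Conclusion}

The real-time hypothesis of Corollary~\ref{cor:rt} cannot be dropped, even for deterministic pushdown automata. In addition, no choice of weights gives a standard network a curve of fixed points, or a pop operation that exactly undoes a push at every depth.

\section*{Conclusion and Perspectives}

We proved that first-order RNNs with an admissible activation, GRUs and LSTMs recognize in real time every language that a rational ReLU RNN recognizes. They need only finite rational weights and a linear output. As a consequence, they simulate multitape Turing machines step for step, which settles the problem of Korsky and Berwick. We also showed that standard networks cannot recognize all deterministic context-free languages in real time, and that they admit no exact representation of a stack. The following questions are not answered here.

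\begin{itemize}
\item \textbf{The size of the margin.} Our linear output is doubly exponentially small. We do not know whether a standard network can recognize the Dyck language with two kinds of brackets, in real time, with a linear output bounded away from zero.
\item \textbf{Strictness of the inclusion.} We do not know a language that is recognized by a rational tanh RNN and by no PL recognizer.
\item \textbf{The number of neurons.} Expanding a PL map into maxima of affine functions may be very costly. It would be useful to know whether a ReLU RNN always has an equivalent smooth network of polynomial size.
\end{itemize}

\end{document}
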